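# Clock-Free Distributed Control for a Separated Robotic Swarm to Pass the Bottleneck of a Curve Virtual Tube in Order-Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—A large robotic swarm in a curve virtual tube is delayed by the narrowest cross section. This paper designs a distributed controller that bounds this delay. The robots are planar single integrators with exact sensing and actuation. They sample asynchronously, at bounded intervals, and use no clock, memory, IDs or communication. The tube is centered on its generating curve, and its boundary may be arbitrarily steep. Each robot must have a free lateral path to that curve. The initial distances must be at least $(4+\epsilon)r_{\rm s}$, where $r_{\rm s}$ is the safety radius; $(2+\epsilon)r_{\rm s}$ suffices when $r_{\rm s}$ is small relative to the bottleneck and the curvature scales. Then $M$ robots pass without conflict in time $O((\Lambda+Mr_{\rm s}^2/w)/v)$, where $\Lambda$ measures the travel distance, $w$ is the least half-width and $v$ is the least speed limit. The constant depends only on $\epsilon$ and the distortion of the tube coordinates. If the speed limits are equal and the swarm starts behind a narrowest cross section, this time is within a constant factor of the best centralized plan, up to an additive $O(r_{\rm s}/v)$. An example shows that no controller can guarantee passage from initial distance $3.6r_{\rm s}$.

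**Index Terms**—Distributed control, robotic swarm, virtual tube, passing time, asynchronous sampling.

## I. Introduction

Swarms used for inspection, delivery or rescue often have to leave an open area through a corridor or a door. Safety and eventual arrival are then only part of the task. A door that is $n$ robots wide should release robots about $n$ times as fast as a single file, although each robot sees only its own surroundings.

Three kinds of methods address such passages: motion planning, traffic scheduling and control-based methods. In *motion planning*, unlabeled unit discs in a simple polygon can be routed when the starts and targets are mutually at distance at least $4$ and are balanced in each free component [9]. Start separation $4$ is also necessary in general [10], and further trade-offs are given in [11]. These planners are centralized. In *traffic scheduling*, ramp metering releases queued vehicles into slots on a main line, with throughput guarantees [12]. There the lanes and ramps are given, and the vehicles are already lined up on them.

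*Control-based methods* react to nearby robots and suit large swarms. Quan, Gao and Bai [1] extended the straight virtual tube of [2] to a curve virtual tube. Their main theorem states that a potential field controller takes all robots through it safely in some finite time. Later work treats quadrangle tubes [3], localization drift [4], obstacles and minimum speeds [5], and limited fields of view [6]. Congestion is addressed by speed and density planning [7] and by centralized density feedback [8], with passing efficiency assessed in simulations. To the author's knowledge, none of these works proves a passing time of optimal order.

Here the central strip of the tube is operated as a conveyor belt. Robots outside it queue along their cross sections and board through gaps. Some boarding robots stay on the edge of the belt, and those that board just ahead of them move inward and form a stack. A long wait at the edge can then only be caused by stacks whose size is proportional to the bottleneck. Since there is no clock, the robots on the edge themselves mark the slots.

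Several ideas are borrowed. The robot and tube models come from [1], and slots on a constant-speed line are used in [12]. Memoryless asynchronous decisions are standard for oblivious robots [13]. Shortening waiting chains by coloring goes back to Lynch [14]. Splitting a completion time into a critical chain and busy periods is due to Graham [15].

This paper makes three contributions.

(i) The finite-time statement of [1] is replaced by the bound $O((\Lambda+Mr_{\rm s}^2/w)/v)$, for separated robots with free lateral paths in a centered tube. Safety holds under arbitrary pauses, and the bound applies once the pauses end.

(ii) The bound is of optimal order for every such initial configuration behind a narrowest cross section, up to the ratio of the speed limits and an additive $O(r_{\rm s}/v)$.

(iii) The required separation does not depend on the slope of the boundary. It is $(4+\epsilon)r_{\rm s}$ in general and $(2+\epsilon)r_{\rm s}$ for sufficiently small robots. These hypotheses are stronger than those listed in [1], and a counterexample shows that some strengthening is unavoidable.

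Section II states the problem, and Section III constructs the routes. Section IV gives the controller and the main theorems. Two examples follow in Section V, and Section VI concludes.

## II. Problem Formulation

### A. Robot Model

There are $M$ robots in $\mathbb R^2$ with
$$\dot{\mathbf p}_i=\mathbf v_{{\rm c},i},\qquad \|\mathbf v_{{\rm c},i}\|\le v_{{\rm m},i}.$$
Put $v=\min_i v_{{\rm m},i}>0$ and $\bar v=\max_i v_{{\rm m},i}$. The *safety area* of robot $i$ is the closed disc of radius $r_{\rm s}$ about $\mathbf p_i$. Two robots *conflict* if their safety areas meet.

### B. Curve Virtual Tube Model

Fix $\eta\ge1$. The *generating curve* $\boldsymbol\gamma(s)$, $-6\eta r_{\rm s}\le s\le L+6\eta r_{\rm s}$, is a unit-speed $C^3$ curve with tangent $\mathbf t_{\rm c}$, normal $\mathbf n_{\rm c}$ and curvature $\kappa$. For a continuous half-width $\lambda(s)$, the tube $\mathcal T$ consists of the points
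$$\mathbf X(s,y)=\boldsymbol\gamma(s)+y\,\mathbf n_{\rm c}(s),\qquad |y|\le\lambda(s).$$
Fixing $s$ gives a *cross section*, and $s=L$ gives the *finishing line*. The *boundary* $\partial\mathcal T$ consists of the curves $y=\pm\lambda(s)$. Let $w=\min\lambda$.

**Assumption 1**. The map $\mathbf X$ is injective, $\eta^{-1}\le1-\kappa(s)y\le\eta$ on the tube, and $w>r_{\rm s}$.

Thus $(s,y)$ are coordinates on $\mathcal T$; those of robot $i$ are $(s_i,y_i)$. No bound is placed on the slope of $\lambda$ or on $\max\lambda/w$. A point of $\mathcal T$ is *safe* if $0\le s\le L$ and its distance from $\partial\mathcal T$ exceeds $r_{\rm s}$.

### C. Sampling Model

Each robot has its own unbounded increasing sequence of *sampling instants*. The first is at most $r_{\rm s}/v$, and consecutive ones are at most $r_{\rm s}/v$ apart. They are otherwise arbitrary. A robot rests until its first sampling instant.

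The robots know the tube and the design constants. At each sampling instant, a robot measures its own position and those of nearby robots. From these alone it selects a vector field, which it follows until its next sampling instant.

At any sampling instant earlier than an unknown time $t_0\in[0,\infty]$, a robot may instead *pause*, that is, rest until its next sampling instant. Pauses model different starting times and temporary stops.

### D. Problem Formulation

Fix $\epsilon\in(0,1]$.

**Assumption 2**. Each robot has $s_i(0)<L$, and the segment from $\mathbf p_i(0)$ to $\boldsymbol\gamma(s_i(0))$ consists of safe points.

**Assumption 3**. One of the following two cases holds.

(a) All initial distances are at least $(4+\epsilon)r_{\rm s}$.

(b) All initial distances are at least $(2+\epsilon)r_{\rm s}$, and
$$r_{\rm s}\left(1/w+\max|\kappa|+w\max|\kappa'|\right)\le c_0,\tag{1}$$
where $c_0>0$ depends only on $\epsilon,\eta$ and is fixed in Appendix B.

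**Assumption 4**. A robot leaves the system when it reaches the finishing line.

**Remark 1**. For a straight generating curve, Assumption 2 holds whenever the initial positions are safe and behind the finishing line. Indeed, moving a disc toward the axis keeps it inside the tube. Condition (1) then reads $w\ge r_{\rm s}/c_0$.

With $x_+=\max(x,0)$, define the travel distance
$$\Lambda=r_{\rm s}+\max_i\,(L-s_i(0))+\max_i\,(|y_i(0)|-w)_+ .$$

**Timed passing through problem**. Under Assumptions 1–4, find a controller that prevents conflicts, keeps all robots at safe points, and brings them to the finishing line by time $t_0+O((\Lambda+Mr_{\rm s}^2/w)/v)$.

## III. Preliminaries

Lengths are measured in units of $r_{\rm s}$, except where $r_{\rm s}$ is written explicitly. The letter $C$ denotes constants that depend only on $\epsilon$ and $\eta$.

### A. Local Geometry of the Tube

**Lemma 1**. Under Assumption 1, the following hold.

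(i) Let $\mathbf q\in\mathcal T$ with $0\le s(\mathbf q)\le L$. A segment of length at most $5$ starting at $\mathbf q$ stays in $\mathcal T$ at least until it meets $\partial\mathcal T$. Up to then, $y$ and $s$ change by at most $1$ and $\eta$ per unit length. In particular, $\mathbf q$ is safe if $|y(\mathbf q)|<w-1$.

(ii) Two safe points at distance at most $2$ are joined by a segment in $\mathcal T\setminus\partial\mathcal T$, and satisfy $|\Delta y|\le2$ and $|\Delta s|\le2\eta$.

(iii) Let $\mathbf q$ be safe, let $s(\mathbf q)\le\sigma_1\le\sigma_2$, and let $\mathbf X(\sigma,y)$ be safe for all $\sigma\in[\sigma_1,\sigma_2]$. If $\mathbf X(\sigma_2,y)$ is within distance $2$ of $\mathbf q$, then so is $\mathbf X(\sigma_1,y)$.

*Proof*. Given in Appendix A. $\square$

### B. Zones and Routes

Let $\delta=\epsilon/(4\eta)$ and $h=2+\delta$. In the two cases of Assumption 3, define
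$$\begin{aligned}
&\text{(a)}\quad B=h, && g(\zeta)=\delta\zeta_+/h,\\
&\text{(b)}\quad B=h+(2/\mu)\ln(1/\mu), && g(\zeta)=e^{\mu\zeta_+}-1,
\end{aligned}$$
where $\mu=\mu(\epsilon,\eta)\in(0,1)$ is fixed in Appendix B. Set $m=w-B-6$ if this number is at least $5$, and $m=0$ otherwise. Then $w\le m+C$. The *height*, *position* and *lane* of a point are
$$\zeta=|y|-m,\qquad \varphi=s-g(\zeta),\qquad z=\max(-m,\min(y,m)).$$
The sign of $y$ is its *side*. The following zones are used.

| Zone | Definition |
|---|---|
| queue | $\zeta\ge B$ |
| gate (part of the queue) | $\zeta=B$ |
| belt | $\zeta<B$ |
| apron (part of the belt) | $B-h<\zeta<B$ |
| edge (part of the belt) | $\zeta=0$ |

The *route* from a point runs inward along the cross section while $\zeta>B-h$. It follows $\nabla\varphi$ while $0<\zeta\le B-h$. Once $\zeta\le0$, it runs forward with $y$ constant. It ends when it meets the finishing line. Along a route, $s$ never decreases, $\zeta$ never increases, and $z$ is constant.

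**Lemma 2**. Under Assumptions 1–3, let $\mathbf p,\mathbf q$ be distinct initial positions.

(i) The routes from the initial positions consist of safe points. So does the strip $|y|\le m$, $0\le s\le L$.

(ii) There are constants $C_1\ge\eta+1$ and $D_0$, depending only on $\epsilon,\eta$, such that a route in $\{\zeta\le B\}$ can be followed with $\dot\varphi=1$ at speed at most $C_1$. It then reaches $\{\zeta\le0\}$ or the finishing line within time $D_0$.

(iii) If $\mathbf q$ is in the queue and $\zeta(\mathbf p)\le\zeta(\mathbf q)+\delta$, the part of the route from $\mathbf p$ with $\zeta>B-h$ stays at distance more than $2$ from $\mathbf q$.

(iv) If $\mathbf p,\mathbf q$ are on the belt and $\varphi(\mathbf q)\le\varphi(\mathbf p)+\delta$, the route from $\mathbf p$ stays at distance more than $2$ from $\mathbf q$.

*Proof*. Given in Appendix B. $\square$

Time is now measured in units of $C_1r_{\rm s}/v$, except where speed limits are written explicitly. Speed $C_1$ is then admissible for every robot, and sampling instants are at most $1$ apart.

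## IV. Distributed Swarm Control for Passing in Order-Optimal Time

The controller uses the constants
$$R=g(B)+2\eta+3,\qquad D=D_0+6,\qquad K=30R+D.$$

### A. Ranks for Avoiding Conflict

There are two kinds of neighbors, each with a *progress* $a$ and a *cell* $c$.

(i) *Queue neighbors* are two robots on the same side with $|s_i-s_j|<K$, one in the queue and the other in the queue or the apron. For them, $a=B-\zeta$ and $c=\lfloor s/K\rfloor$.

(ii) *Belt neighbors* are two belt robots with $|z_i-z_j|<3$. For them, $a=\varphi$ and $c=\lfloor z/3\rfloor$.

Neighbors are compared lexicographically by the *rank*
$$\left(\lceil a/\delta\rceil,\ c\bmod2,\ a,\ s,\ y\right).\tag{2}$$
The first entry is the *layer*. If neighbor $i$ outranks $j$, their *gap* is $a_i-a_j$, which exceeds $-\delta$. Robot $j$ is *blocked* by $i$ if this gap is less than $R$.

An apron robot outranks its queue neighbors. A robot at the gate is blocked by every queue neighbor that outranks it, since their gap is less than $h$.

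### B. Rules for Loading the Belt

A robot $j$ at the gate or on the belt *watches* every other belt robot $i$ with $|z_i-z_j|<5$. A robot $j$ at the gate is *eligible* if it is unblocked and one of the following holds.

**(G1)** No watched robot has $|\varphi_i-\varphi_j|\le12R$.

**(G2)** Exactly one watched robot has $|\varphi_i-\varphi_j|\le8R$. This robot, the *host*, is on the edge and satisfies $3R\le\varphi_j-\varphi_i\le4R$.

An eligible robot $j$ *yields* if $m=0$, $y_j<0$, and some eligible robot $i$ with $y_i>0$ has $|\varphi_i-\varphi_j|\le3R$.

A robot $j$ with $0<|y_j|\le m$ is *free to shift* if both of the following hold.

**(S1)** No watched robot has $|\varphi_i-\varphi_j|\le2R$.

**(S2)** Either $|y_j|<m$, or some robot $i$ has $y_i=y_j$ and $0<\varphi_j-\varphi_i\le4R$.

### C. Swarm Controller Design

At each sampling instant, a robot applies the first rule that fits.

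1. If it is blocked, it rests.
2. If $\zeta>B$, it follows its route with $\dot\zeta=-1$, stopping at the gate.
3. If it is at the gate, is eligible and does not yield, it *enters*: it follows its route with $\dot\varphi=1$.
4. If it is at the gate, it rests.
5. If it is free to shift, it *shifts*: $\dot s=1$, and $|y|$ decreases at unit rate until $y=0$.
6. Otherwise, it follows its route with $\dot\varphi=1$.

**Remark 2**. A decision involves only robots whose coordinates $s,y$ differ from those of the deciding robot by at most $Cr_{\rm s}$. A sensing radius $Cr_{\rm s}(1+\max|\kappa|\max\lambda)$ therefore suffices. It is independent of $M$, but larger than the radius needed in [1].

### D. Safety and Passing Time Analysis

The next three lemmas concern this controller under Assumptions 1–4. The first gives safety and limits the length of waiting chains.

**Lemma 3**. For all sampling instants and pauses, the following hold.

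(i) No new pair of queue neighbors ever forms. A new pair of belt neighbors forms with a gap of at least $R$.

(ii) While two robots remain neighbors of one kind, their order does not change. Their gap is at least $R-1$, unless they have been such neighbors since time $0$, the lower one has never moved, and the higher one has never shifted.

(iii) All robots stay at safe points, and no conflict occurs.

(iv) At any time, a sequence of robots in one layer has length at most $C$ if each is a higher-ranked neighbor, of one fixed kind, of the previous one.

*Proof*. Given in Appendix C. $\square$

The second lemma shows that any initial congestion on the belt dissolves and does not return.

**Lemma 4**. If $t_0<\infty$, there is a time $t_1\in[t_0,t_0+C\Lambda]$ from which every belt robot has $\dot\varphi=1$.

*Proof*. Given in Appendix D. $\square$

From $t_1$ on, each belt robot has a constant *phase* $\psi=\varphi-t$. A robot $j$ waiting at the gate sees the phase $\varphi_j-t$ go by. The third lemma shows that only a small set of phases can keep it waiting.

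**Lemma 5**. If $t_0<\infty$, there are a time $t_2\in[t_1,t_0+C\Lambda]$ and a finite union of intervals $\Psi$, of total length $|\Psi|\le CM/w$, with the following property. Let $t\ge t_2+D$. If robot $j$ stays at the gate, unblocked and without entering, throughout $[t-D,t+26R]$, then $\varphi_j-t\in\Psi$.

*Proof*. Given in Appendix E. $\square$

The main results follow, in the original units.

**Theorem 1**. Under Assumptions 1–4, let all robots use the controller of Section IV-C. For all sampling instants and pauses allowed in Section II-C, the speed limits are respected, no two robots conflict, and no safety area meets $\partial\mathcal T$. If $t_0<\infty$, the last robot reaches the finishing line at a time
$$T\le t_0+\frac Cv\left(\Lambda+\frac{Mr_{\rm s}^2}{w}\right),\tag{3}$$
where $C$ depends only on $\epsilon$ and $\eta$.

*Proof*. Given in Appendix F. $\square$

**Theorem 2**. Under Assumptions 1–4, suppose that $\lambda(s^*)=w$ for some $s^*\in[0,L]$, and that $s_i(0)\le s^*$ for all $i$. Consider any conflict-free motion in the tube that respects the speed limits, keeps the safety areas off $\partial\mathcal T$, and brings all robots to the finishing line by time $T^*$. Then
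$$\Lambda+\frac{Mr_{\rm s}^2}{w}\le(\eta+3)\,\bar vT^*+3r_{\rm s}.\tag{4}$$
Consequently, without pauses, the controller achieves $T\le C(\bar vT^*+r_{\rm s})/v$.

*Proof*. Given in Appendix G. $\square$

**Remark 3**. The safety areas are disjoint, so $\pi Mr_{\rm s}^2\le\operatorname{area}(\mathcal T)$. Hence (3) also gives a bound independent of the number of robots.

## V. Examples

Both examples are analytical. No simulations or experiments are reported.

### A. A Crowded Room with a Door

Let a straight tube consist of a square room of side $W$ followed by a door of half-width $w$, where $r_{\rm s}/c_0\le w\le W/2$. The transition may be arbitrarily abrupt. Fill the room with $\Theta(W^2/r_{\rm s}^2)$ robots that have equal speed limits and mutual distances at least $(2+\epsilon)r_{\rm s}$.

By Theorems 1 and 2, both the controller and the best centralized plan take time $\Theta(W^2/(wv))$. A single file through the door needs time $\Omega(Mr_{\rm s}/v)$, which is longer by a factor of order $w/r_{\rm s}$.

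### B. A Configuration That No Controller Can Clear

The following construction adapts the two-disc example of Adler et al. [9] to a smooth tube.

**Proposition 1**. There are a smooth straight tube and two robots at initial distance $3.6r_{\rm s}$, satisfying Assumptions 1 and 2, such that no continuous conflict-free motion through safe points brings either robot to the finishing line.

*Proof*. Let $L=6$ and $x=s-3$. Choose a smooth $\lambda$ equal to $2.801$ for $|x|\le1$, equal to $1.001$ for $|x|\ge1.001$, and monotone in between. Start the robots at $(x,y)=(0,\pm1.8)$.

A safe point has $|y|<1.801$. It is also at distance more than $1$ from the set $\{|x|\ge1.001,\ |y|\ge1.001\}$. Hence $|x|>0.001$ implies $|y|<1.001$, and $|x|=2/3$ implies $|y|<0.06$.

At the first time that either robot has $|x|=2/3$, their squared distance is therefore at most
$$\max\left\{0.668^2+1.861^2,\ (4/3)^2+1.061^2\right\}<4 .$$
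This is a conflict, so neither robot reaches $|x|=2/3$. $\square$

**Remark 4**. Each of these robots could pass alone, and their initial safety areas are disjoint. The geometric hypotheses listed in Theorem 1 of [1] are therefore insufficient by themselves, for any controller. The example also shows that the constant $4$ in Assumption 3(a) cannot be replaced by a number below $3.6$.

## VI. Conclusion

Separated robots with free lateral paths can pass through a centered curve virtual tube within the time (3), without clocks, memory or communication. For comparable speed limits and a swarm behind the bottleneck, centralized planning can gain only a constant factor and an additive $O(r_{\rm s}/v)$.

The constant has not been optimized and is large for small $\epsilon$. The analysis requires exact positions and velocities. Optimality is not claimed for swarms that start beyond the narrowest cross section. The exact general separation threshold, between $3.6r_{\rm s}$ and $4r_{\rm s}$, is not determined here.

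## Appendix A: Proof of Lemma 1

By Assumption 1, $\mathbf X$ is an injective local diffeomorphism, and
$$\nabla y=\mathbf n_{\rm c},\qquad\nabla s=\mathbf t_{\rm c}/(1-\kappa y).$$
A segment can leave $\mathcal T$ only through $\partial\mathcal T$ or one of the two end sections. Along a length of $5$, the coordinate $s$ changes by at most $5\eta$, so the end sections are out of reach. Since $|y|\ge w$ on $\partial\mathcal T$, (i) follows.

In (ii), every point of the segment is within distance $1$ of a safe endpoint. The segment therefore avoids $\partial\mathcal T$, and (i) applies.

For (iii), let $\mathbf x=\mathbf X(\sigma,y)$ be safe, with $\sigma>s(\mathbf q)$ and $\|\mathbf x-\mathbf q\|\le2$. Suppose the derivative of $s$ vanished somewhere on the segment from $\mathbf q$ to $\mathbf x$. The segment would then lie on the line of a cross section. It avoids the endpoints of that section by (ii), so it would lie in the section. This contradicts $\sigma>s(\mathbf q)$.

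The derivative is therefore positive throughout, and $\mathbf t_{\rm c}(\sigma)^{\rm T}(\mathbf x-\mathbf q)>0$. Thus, for $\sigma>s(\mathbf q)$, the function $\|\mathbf X(\sigma,y)-\mathbf q\|$ has a positive derivative wherever it is at most $2$. This proves (iii). $\square$

## Appendix B: Proof of Lemma 2

*Parts (i) and (ii).* The inward segment of an initial route is safe by Assumption 2. In case (b), we will take $c_0\le1/(B+11)$, so that $m\ge5$. All the other points in question then have $|y|\le w-6$, or $y=0$ when $m=0$. They are safe by Lemma 1(i).

Let $\dot\varphi=1$. In the apron, the speed is $-\dot\zeta=1/g'$. On the rest of the belt it is at most $\eta$. On the gradient part, $-\dot\zeta=g'/\|\nabla\varphi\|^2$. On $(0,B]$, the derivative $g'$ lies between positive constants depending only on $\epsilon,\eta$. This gives (ii).

For (iii) and (iv), suppose that a point $\mathbf x$ of the relevant part of the route has $\|\mathbf x-\mathbf q\|\le2$. We contradict Assumption 3.

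*Case (a).* In (iii), Lemma 1(ii) gives $\|\mathbf p-\mathbf x\|=\zeta(\mathbf p)-\zeta(\mathbf x)\le2+\delta$. Hence $\|\mathbf p-\mathbf q\|<4+\epsilon$.

In (iv), we have $s(\mathbf q)\le s(\mathbf p)+2\delta$, because $0\le g\le\delta$ on the belt. The route is an inward segment of length at most $h$, followed by a curve with $y$ constant. By Lemma 1(iii), we may assume that $s(\mathbf x)\le s(\mathbf p)+2\delta$. Then
$$\|\mathbf p-\mathbf q\|\le h+2\delta\eta+2<4+\epsilon.$$

*Case (b).* For a unit vector $\mathbf e$ and $\beta\ge0$,
$$\|\mathbf u\|\le2,\quad0\le\ell\le\mathbf e^{\rm T}\mathbf u+\beta\quad\Longrightarrow\quad\|\mathbf u-\ell\mathbf e\|\le2+\beta.\tag{5}$$
Indeed, $\ell'=\min(\ell,(\mathbf e^{\rm T}\mathbf u)_+)$ satisfies $\|\mathbf u-\ell'\mathbf e\|\le\|\mathbf u\|$ and $\ell-\ell'\le\beta$.

In (iii), $\mathbf x$ and $\mathbf q$ are on the same side, say $y>0$. Write $\mathbf p=\mathbf x+\ell\mathbf e$ with $\mathbf e=\mathbf n_{\rm c}(s(\mathbf p))$. By (1), $\mathbf n_{\rm c}$ differs from $\mathbf e$ by at most $2\eta c_0$ on the segment from $\mathbf x$ to $\mathbf q$. Hence
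$$\ell\le y(\mathbf q)-y(\mathbf x)+\delta\le\mathbf e^{\rm T}(\mathbf q-\mathbf x)+4\eta c_0+\delta.$$
For $c_0\le\epsilon/(8\eta)$, inequality (5) gives $\|\mathbf p-\mathbf q\|<2+\epsilon$.

In (iv), the closed disc $U$ of radius $5$ about $\mathbf q$ lies in $\mathcal T$, by Lemma 1(i). Since $m\ge5$, we may assume by symmetry that $y\ge-m$ on $U$. Off the curve $y=m$,
$$\nabla\varphi=\mathbf t_{\rm c}/(1-\kappa y)-g'(\zeta)\,\mathbf n_{\rm c}.$$
Let $\mathbf V$ be this expression at $\mathbf q$, with the convention $g'(0)=0$. Put $\mathbf e=\mathbf V/\|\mathbf V\|$, and note that $\|\mathbf V\|\ge\max(1/\eta,g'(\zeta(\mathbf q)))$.

On $U$, each of $\mathbf t_{\rm c}$, $\mathbf n_{\rm c}$ and $\kappa y$ differs from its value at $\mathbf q$ by at most $10\eta c_0$. Also,
$$|g'(\zeta)-g'(\zeta(\mathbf q))|\le(e^{5\mu}-1)\,g'(\zeta(\mathbf q))+\mu e^{5\mu}.$$
In the apron $g'\ge1/\mu$, so routes there make an angle of at most $\eta\mu$ with $\nabla\varphi$.

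Put $\theta=\epsilon/16$. By these estimates, we can fix first $\mu$ and then $c_0$, depending only on $\epsilon,\eta$, so that the earlier bounds on $c_0$ hold and:

- $\|\nabla\varphi-\mathbf V\|\le\theta\|\mathbf V\|$ almost everywhere on $U$;
- the unit direction of every route in $U\cap\{\zeta<B\}$ is within $\theta$ of $\mathbf e$.

Let $\ell$ be the smaller of $3$ and the length of the route from $\mathbf p$ to $\mathbf x$. Let $\mathbf x'$ be the point at length $\ell$ before $\mathbf x$. This arc lies in $U$, so $\|\mathbf x'-(\mathbf x-\ell\mathbf e)\|\le3\theta$. The function $\varphi$ is Lipschitz on $U$, and $\varphi(\mathbf x')\ge\varphi(\mathbf q)-\delta$. Therefore
$$-\delta\eta\le\frac{\varphi(\mathbf x')-\varphi(\mathbf q)}{\|\mathbf V\|}\le\mathbf e^{\rm T}(\mathbf x'-\mathbf q)+5\theta\le\mathbf e^{\rm T}(\mathbf x-\mathbf q)-\ell+8\theta.$$
It follows that $\ell\le2+3\epsilon/4<3$, so $\mathbf x'=\mathbf p$. By (5), $\|\mathbf p-\mathbf q\|\le2+11\theta+\delta\eta<2+\epsilon$. $\square$

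## Appendix C: Proof of Lemma 3

(i) Heights never increase, and $s$ is constant while $\zeta>B-h$. Hence no new queue neighbors appear.

Consider two robots that enter simultaneously. If they are on the same side, then $|\Delta\varphi|\ge K$, since otherwise one would block the other. If they are on opposite sides, either $|\Delta z|=2m\ge10$, or the yielding rule gives $|\Delta\varphi|>3R$. Together with (G1) and (G2), this shows that an entering robot has
$$|\Delta\varphi|\ge3R\quad\text{whenever }|\Delta z|<5,\tag{6}$$
relative to every robot that is on the belt or enters at the same instant.

Let a new belt pair form at time $t$. If one of its robots enters at $t$, apply (6). Otherwise $|\Delta z|=3$ at $t$, and one robot is shifting after a decision at some $t'\in(t-1,t]$. Then $|\Delta z|<5$ on $[t',t]$. If the other robot was on the belt at $t'$, condition (S1) gives $|\Delta\varphi|>2R$ at $t'$. If it entered at or after $t'$, inequality (6) applies at its entry. In both cases the gap at $t$ is at least $2R-1\ge R$.

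(ii) Progress never decreases and grows at rate at most $1$. Suppose that $i$ leads $j$ by at least $R$ at some time. Whenever the gap subsequently falls below $R$, robot $j$ samples within one time unit. It then rests for as long as the gap is below $R$. The gap thus stays at least $R-1>\delta$, which preserves the order.

By (i), it remains to consider neighbors at time $0$ whose gap has not yet reached $R$. The lower robot is blocked and rests. The higher one cannot shift: for a belt pair (S1) fails, and for a queue pair it has $|y|>m$. Its cell is therefore fixed, and its rank increases whenever it moves. This proves (ii).

(iii) Each robot stays on its initial route or in the strip $|y|\le m$. Its position is safe by Lemma 2(i).

At a first conflict, Lemma 1(ii) gives $|\Delta y|\le2$ and $|\Delta s|\le2\eta$. If both robots are on the belt, they are belt neighbors with gap at most $2\eta+g(B)<R-1$. If one is in the queue, the other is on the same side with $\zeta\ge B-2>B-h$. They are then queue neighbors with gap at most $2<R-1$.

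By (ii), the lower robot is still at its initial position, and the higher one is on its initial route. Their initial gap exceeded $-\delta$. This contradicts Lemma 2(iii) or (iv).

(iv) By (2), the parity of the cell changes at most once along the sequence. Neighbors lie in equal or adjacent cells, so neighbors of equal parity share a cell. The sequence thus occupies one layer and at most two adjacent cells.

The coordinates $(s,y)$ of its safety areas consequently lie in a rectangle with sides at most $C$. These areas are disjoint unit discs in $\mathcal T$, and the Jacobian of $\mathbf X$ is at most $\eta$. Comparing areas proves (iv). $\square$

## Appendix D: Proof of Lemma 4

Let $b$ be a multiple of $\delta$. Suppose that, from a time $\tau\ge t_0$ on, no belt robot with $\varphi>b$ rests. We show that, from time $\tau+C$ on, no belt robot in the layer $(b-\delta,b]$ rests.

*Step 1.* Suppose that $j$ decides to enter or to move on the belt at a time $t'\ge\tau$, with $\varphi_j(t')>b-2$. Then it is never blocked again.

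To see this, consider a higher-ranked neighbor $i$ at a later time. Either the pair has lasted since $t'$, when $j$ was unblocked, or it formed since then. In both cases its gap was at least $R$ at some $t''\ge t'$, by Lemma 3. Then $\varphi_i(t'')>b$, so $i$ keeps moving and the gap cannot decrease.

*Step 2.* A robot that rests in the layer at a time $t\ge\tau+1$ has rested there since $\tau+1$. Otherwise its last decision to move was made at or after $\tau$, with $\varphi>b-\delta-1$. This contradicts Step 1.

*Step 3.* For a robot $j$ in the layer at time $\tau+1$, let $n_j$ be the greatest length of a sequence as in Lemma 3(iv) that starts with $j$. We show by induction on $n_j$ that $j$ moves without stopping from time $\tau+1+n_j(R+2)$ on.

While $j$ rests, its gaps to higher-ranked neighbors do not decrease, and new pairs have gaps of at least $R$. It therefore acquires no new blockers. Each existing blocker is beyond the layer at time $\tau+1$, or has a smaller value of $n$. By induction, all of them move from time $\tau+1+(n_j-1)(R+2)$ on. After a further time $R+1$, none blocks $j$. Robot $j$ starts within one more time unit, and by Step 1 it does not stop.

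Since $n_j\le C$, the assertion for this layer follows. The hypothesis holds trivially for $b\ge L$ and $\tau=t_0$. All belt positions satisfy
$$\varphi\ge\varphi_{\min}:=\min_i s_i(0)-g(B),$$
so at most $C\Lambda$ layers have to be treated. $\square$

## Appendix E: Proof of Lemma 5

Put $\psi_0=\varphi_{\min}-t_1$ and $t_2=t_1+L-\varphi_{\min}+7R$. A robot with phase below $\psi_0$ entered after $t_1$. Every robot on the belt at a time $t\ge t_2$ has phase below $\psi_0-6R$.

We will designate at most $CM/w$ robots as *heavy*. The set $\Psi$ consists of all numbers within $42R$ of the phase of a heavy robot, so $|\Psi|\le CM/w$.

### 1) The case $m=0$

Here $w\le C$, and every robot that has a phase is declared heavy. Robot $j$ samples in $[t,t+1]$ and does not enter. Either a belt robot is within $12R$ of it in $\varphi$, or it yields to an eligible robot $i$.

In the latter case, $i$ remains unblocked at the gate, by Lemma 3. It samples within one time unit, and then either enters or has a belt robot within $12R$. In every case, some robot has phase within $15R+2$ of $\varphi_j-t$. Hence $\varphi_j-t\in\Psi$.

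### 2) Leaders and followers for $m\ge5$

Call a robot with phase below $\psi_0$ a *leader* if it entered by (G1), and a *follower* if it entered by (G2). These names are used only in the proof. A host has a smaller phase than its follower, so it is also of one of these types.

*Claim 1. A leader never shifts. Two leaders present together on the same side have phases more than $12R$ apart.*

Suppose that a leader $f$ shifts for the first time. By (S2), a robot $i$ is on the same edge, at most $4R$ behind it. Since $|z|$ never increases, both have had the same lane throughout their time on the belt.

If $i$ was on the belt when $f$ entered, (G1) failed for $f$. If $i$ entered later, it watched $f$ at most $4R$ ahead and was not eligible. Simultaneous entries on one side are at least $K$ apart. All cases are impossible, so $f$ never shifts. The second assertion follows from (G1) and the same spacing of simultaneous entries.

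*Claim 2. The host of a follower is a leader, and it stays on the edge while that follower is present.*

A leader $f$ on the edge behind a present robot $i$ cannot have left, because $s_f=\varphi_f<\varphi_i\le s_i<L$. Now use induction on entry times. If the host of $i$ were a follower, its own host would be a leader on the edge within $8R$ of $i$. This contradicts the uniqueness required in (G2).

Declare a leader heavy if it hosts more than $m/5-1$ followers in total. The groups formed by a leader and its followers are disjoint. There are therefore at most $5M/m\le CM/w$ heavy leaders.

*Claim 3. Let $f$ be a leader that is not heavy, with $\psi_f<\psi_0-6R$. From time $D$ after its entry on, each follower of $f$ has $|y|\le m-5$ or has left.*

Number these followers $1,2,\dots$ in order of entry. We show that follower $k$ shifts at every sampling instant at which $5k<|y_k|\le m$.

Consider a first failure, by follower $k$. It is unblocked by Lemma 4, and (S2) holds by Claim 2. Hence it watches a robot within $2R$ in $\varphi$. That robot is on the same side, since $|y_k|>5$. Its phase lies in $[\psi_f+R,\psi_f+6R]$. By Claims 1 and 2, it is another follower of $f$.

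Let $k'<k''$ be the numbers of these two followers. When $k''$ entered, (G2) required $|z_{k'}|\le m-5=|z_{k''}|-5$. Since then, $k'$ has moved inward at unit rate for as long as $|y_{k'}|>5k'$, and $k''$ has moved inward no faster. At the failure, therefore, either
$$|z_{k''}|-|z_{k'}|\ge5\qquad\text{or}\qquad|z_{k'}|\le5k'.$$
In the second case $k=k''$, and $|z_k|>5k\ge|z_{k'}|+5$. In neither case does $k$ watch the other robot, which is a contradiction.

Each follower reaches the edge within time $D_0$, unless it leaves first, and samples within one more unit. Since $5k\le m-5$, it reaches $|y|=m-5$ within five further units. This proves Claim 3.

### 3) Waiting at the gate for $m\ge5$

Let $j$ and $t$ be as in Lemma 5, and suppose that $\varphi_j-t\notin\Psi$. Robot $j$ outranks all its queue neighbors. During $[t-D,t+26R]$, no robot on its side can therefore enter with $|\varphi-\varphi_j|<K$.

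Consider a belt robot on that side with $|\varphi-\varphi_j|\le29R$, at a time in $[t,t+26R]$. Since $K>29R+D$, it entered more than $D$ earlier. If $j$ watches it, Claims 1–3 show that it is a leader on the edge or a follower of a heavy leader.

If such a follower had $|\varphi-\varphi_j|\le12R$, its leader would have phase within $12R+26R+4R=42R$ of $\varphi_j-t$. This has been excluded. During $[t,t+26R]$, all watched robots within $12R$ of $j$ are therefore leaders on the edge. Two cases remain.

(i) At time $t$, a leader $f$ on the side of $j$ has $4R\le\varphi_j-\varphi_f\le29R$. It is on the edge and cannot leave while it is behind $j$. The difference $\varphi_j-\varphi_f$ lies in $[3R,4R]$ during a subinterval of $[t,t+26R]$ of length $R$. Robot $j$ samples in this subinterval. By Claim 1, all other leaders on that side are then more than $8R$ from $j$. Thus (G2) holds.

(ii) No such leader exists at time $t$. Robot $j$ samples in $[t+16R,t+17R]$. A leader on its side within $12R$ at that instant would either have qualified for case (i), or have entered since $t$ within $29R$ of $j$. Both are impossible, so (G1) holds.

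In both cases $j$ enters, which is a contradiction. $\square$

## Appendix F: Proof of Theorem 1

The speed limits follow from Lemma 2(ii) and the choice of time unit; a shifting robot has speed at most $\eta+1\le C_1$. Safety is Lemma 3(iii). It remains to prove (3).

Increase $t_2$, if necessary, so that $t_2\ge t_0+1+\max_i\zeta_i(0)$. It is still at most $t_0+C\Lambda$. Let $E_j$ be the entry time of robot $j$, with $E_j=0$ for robots initially on the belt.

For a robot $j$ initially in the queue, call its higher-ranked queue neighbors at time $0$ its *predecessors*. By Lemma 3, only they can block it in the queue, and they all enter before it. Let $A_j$ be the maximum of $t_2$ and their entry times. Write $\hat\varphi_j=s_j(0)-g(B)$ for its position at the gate.

*Step 1: the wait of one robot.* Suppose that $A_j<\infty$. By Lemmas 2 and 4, all predecessors have left the apron by time $A_j+D$.

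If $j$ is not blocked in the queue at any sampling instant from $t_0$ on, it reaches the gate by $t_2$. Otherwise, let $t'\le A_j+D$ be the last such instant, and let $i$ be a blocker. At that instant,
$$\zeta_j-B<R+(\zeta_i-B)_+\le R+(E_i-t')_+ .$$
Robot $j$ descends freely from $t'+1$ on, so it reaches the gate by $\max(t',E_i)+R+1$.

In both cases, $j$ is at the gate and unblocked from $A_j+D+R+1$ until it enters. Lemma 5 now gives
$$\hat\varphi_j-t\in\Psi\qquad\text{for }A_j+2D+R+1\le t<E_j-26R.\tag{7}$$
Since $\Psi$ is bounded, $E_j$ is finite. By induction on the initial rank, all robots enter.

*Step 2: a short critical chain.* Let $E=\max_jE_j$, and suppose that $E>t_2$. Start from a robot that enters last. As long as the current robot $j$ has $A_j>t_2$, pass to a predecessor whose entry time is $A_j$. Reversing the resulting sequence gives robots $j_1,\dots,j_q$ with
$$A_{j_1}=t_2,\qquad A_{j_k}=E_{j_{k-1}}\ \ (k\ge2),\qquad E_{j_q}=E.$$
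All of them start in the queue, and their initial ranks decrease. The initial queue occupies at most $C\Lambda$ layers. Lemma 3(iv) therefore gives $q\le C\Lambda$.

*Step 3: the total wait along the chain.* On $(t_2,E]$, define
$$\chi(t)=\hat\varphi_{j_k}-t\qquad\text{for }A_{j_k}<t\le E_{j_k}.$$
By (7), $\chi(t)\in\Psi$ except for a set of times of measure at most $Cq$.

The function $\chi$ has slope $-1$ and at most $q-1$ jumps, each smaller than $K$ in absolute value. Its excess over its running infimum increases only at jumps, and decreases at unit rate while positive. The excess is thus positive for a total time of at most $Kq$.

The remaining times form finitely many intervals, whose images under $\chi$ have disjoint interiors. Among these times, those with $\chi\in\Psi$ have measure at most $|\Psi|$. Hence
$$E-t_2\le Cq+Kq+|\Psi|\le C(\Lambda+M/w).$$

By Lemma 4, all robots have left by time $\max(E,t_2)+L-\varphi_{\min}$. Restoring the units gives (3). $\square$

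## Appendix G: Proof of Theorem 2

Inside the tube, $|\dot s_i|\le\eta\bar v$ and $|\dot y_i|\le\bar v$. Every robot visits the section $s=s^*$, where $|y|\le w$. Hence
$$\Lambda\le r_{\rm s}+(\eta+1)\bar vT^*.$$

Record the first visit of each robot to that section. Suppose that two of these visits are at most $r_{\rm s}/\bar v$ apart in time. At the earlier one, both robots are present and more than $2r_{\rm s}$ apart. Their two points of visit are therefore more than $r_{\rm s}$ apart.

All points of visit lie in a segment of length $2(w-r_{\rm s})$. A time interval of length $r_{\rm s}/\bar v$ thus contains at most $2w/r_{\rm s}$ first visits, and
$$M\le\frac{2w}{r_{\rm s}}\left(\frac{\bar vT^*}{r_{\rm s}}+1\right).$$
The two estimates together give (4). Substituting (4) into (3), with $t_0=0$, gives the last assertion. $\square$
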